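# When Explanations Are Noise: A Chain-Rule Dichotomy for Linear Modified BP Attributions in Infinitely Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sixt, Granz and Landgraf traced the failure of several modified backpropagation (BP) methods to products of non-negative matrices, and proposed negative relevance as a remedy. We prove a failure that negative relevance does not repair. We consider fully connected, bias-free ReLU networks with Gaussian weights, in the limit of infinite width. The rules are local and linear in the relevance. They are either normalized as in Layer-wise Relevance Propagation (LRP), or centered in the weight with any number of mixing relevance streams.

We bound the maximal correlation between the explanation and the *entire function* computed by the network, after removing a class-independent offset and a few fixed directions. At depth $L$ it is at most $(\rho+o(1))^L$. The constant $\rho$ is explicit, and $\rho<1$ unless the rule becomes the chain rule when its reference inputs equal the input. For one stream, the rate is exact whenever the correlation does not vanish. The $z^+$-rule has $\rho=(\pi-1)^{-1/2}$, and no $\alpha\beta$-rule exceeds $\sqrt{2/\pi}$. For DeepLIFT's Rescale rule with a generic reference, the decay is polynomial. The exponential loss persists under Bayesian training and, for piecewise smooth rules such as LRP, under gradient descent in the kernel regime with a frozen first layer.

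## 1 Introduction

A saliency map should tell us something about the model. How much can it tell if it is computed by a modified BP rule?

Sixt et al. (2020) showed that the $z^+$-rule multiplies non-negative matrices, whose product approaches rank one. The map then ignores the explained class. In their experiments, DeepLIFT was the only modified BP method to escape, and they pointed to negative relevance as the way forward. Binder et al. (2023) objected that pure noise also passes randomization tests. Comparing with the gradient does not settle the dispute, because these rules were designed to differ from it.

We ask a question that needs no agreed ground truth: *is any feature of the map correlated with any property of the function that the network computes?* Such properties include gradients, occlusion scores and Shapley values.

We answer this for infinitely wide, fully connected, bias-free Gaussian ReLU networks and the linear rules of Section 2. The statements concern the class-dependent part of the map, outside a few directions that do not depend on the weights.

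- **A dichotomy.** The correlation decays exponentially with depth unless the rule reduces to the chain rule (Theorem 1).
- **Sharp rates.** For the $z^+$-, $\alpha\beta$- and $\gamma$-rules it has order $L^{3/2}\rho^L$, apart from degenerate cases. The upper bound holds even when no direction is removed (Theorem 2).
- **The exception.** DeepLIFT does reduce to the chain rule. With a generic reference its correlation still tends to zero, but polynomially (Theorem 3).
- **Training.** Under Bayesian training, a network can learn a linear target arbitrarily well while the law of its explanation changes exponentially little (Theorem 4). For piecewise smooth rules, gradient descent on all layers but the first, in the kernel regime, moves the explanation itself exponentially little (Theorem 5).

Convergence to rank one is therefore only one way to fail. Removing it exposes a class-dependent map, and in this setting that map is almost entirely noise.

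## 2 Theoretical Analysis

**Notation.** Let $t^\pm=\max(\pm t,0)$ and $\sigma(t)=\sqrt2\,t^+$. The network has $d$ inputs, $L$ hidden layers of width $n$, and $J$ logits:

$$u^1(y)=W^1y,\qquad u^{l+1}(y)=n^{-1/2}W^{l+1}\sigma(u^l(y)),\qquad f=u^{L+1}.$$

All weights are independent standard normals. This is the He initialization. By homogeneity, $f$ is determined by its values on the unit sphere. We always let $n\to\infty$ first. The letters $w,u$ denote independent standard normals, and $c,C$ denote positive constants that do not depend on $L$.

A rule may use forward passes at unit vectors $x_1,\dots,x_q$. Here $x_1=x$ is the explained input and the others are references, whose lengths are absorbed into the rule. We write $U^l_j=(u^l_j(x_1),\dots,u^l_j(x_q))$.

**Balanced rules.** A linear BP method is a product of matrices, which we evaluate from the input side. The chain rule puts the factor $w\sigma'(u)$ on an edge of weight $w$ leaving a neuron with pre-activation $u$. A *balanced rule with $R$ streams* replaces this factor by an $R\times R$ matrix $\Psi(w,U)$ with $\mathbb E_w\Psi(w,U)=0$:

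$$a^1_j=\Psi_1(W^1_j)\in\mathbb R^{R\times d},\qquad a^{l+1}_i=n^{-1/2}\sum_j\Psi(W^{l+1}_{ij},U^l_j)\,a^l_j. \tag{1}$$

The first-layer rule $\Psi_1$ is a function of the row $W_j^1$. The explanation of class $i$ is $e_i=\lambda^Ta_i^{L+1}\in\mathbb R^d$, for a fixed $\lambda\ne0$. Several streams allow, for example, positive and negative relevance that feed into each other.

**Normalized rules.** Here $R=q=1$, and neuron $i$ gives neuron $j$ the share

$$P_{ij}=\sum_r\alpha_r\frac{\varphi_r(W_{ij})\,b(u_j(x))}{\sum_{j'}\varphi_r(W_{ij'})\,b(u_{j'}(x))}. \tag{2}$$

The sum over $r$ is finite, $\sum_r\alpha_r=1$, and $\mathbb E\varphi_r(w)=\mathbb Eb(u)=1$. A first-layer neuron distributes one unit of relevance according to $\Psi_1$. The vector $\boldsymbol\alpha$ may grow with $n$, provided $\boldsymbol\alpha/|\boldsymbol\alpha|$ has a limit $\hat{\boldsymbol\alpha}$. We set

$$\varphi=\sum_r\hat\alpha_r(\varphi_r-1),\qquad \Psi(w,u)=\varphi(w)b(u),\qquad \tau=|\boldsymbol\alpha|/\sqrt n .$$

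**Conditions.** We assume the following throughout.

1. All functions defining the rule are measurable and polynomially bounded. Except for $\Psi_1$, they are almost surely continuous under the limiting law of each $(w,U^l)$ and under the law of $(w,u,\dots,u)$.
2. The streams *mix*. Put $\bar\Psi=\Psi(w,u,\dots,u)$ and $\mathcal T(X)=\mathbb E[\bar\Psi X\bar\Psi^T]$. We require that some power of $\mathcal T$ maps every nonzero positive semidefinite matrix to a positive definite one. For one stream this just says $\bar\Psi\neq0$.

**Lemma 1.** *For a normalized rule, the map obtained from one unit of relevance at class $i$ has the form*

$$\sum_{l=1}^L\tau^{l-1}\bar a^l+\tau^Le_i, \tag{3}$$

*where the $\bar a^l$ do not depend on $i$ and converge in probability to deterministic vectors. For both kinds of rule, the pairs $(e_i,f_i)$ converge in finite-dimensional distributions to independent copies of a centered Gaussian pair.*

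For fixed $\boldsymbol\alpha$, the first term of (3) dominates. This is the rank-one collapse. Subtracting the maps of two classes, which is the idea of Contrastive LRP (Gu et al., 2018), leaves exactly $\tau^L(e_i-e_{i'})$. We study $e$.

**Faithfulness.** Let $(a^l,u^l)$ denote the limiting variables of one neuron in layer $l$, and put

$$V=\{\xi\in\mathbb R^d:\ a^2\xi\text{ is uncorrelated with }U^2\}.$$

This subspace has codimension at most $Rq$. It depends on neither the weights nor the depth. Let $e_V$ collect the projections of $e_1,\dots,e_J$ onto $V$. The projection discards at most $Rq$ numbers per class, each multiplying a fixed image. In the Gaussian limit, define

$$F_L=\sup\operatorname{corr}(Z,Z'),$$

where $Z$ ranges over square-integrable functions of $e_V$ and $Z'$ over square-integrable functions of the whole of $f$. Thus $Z$ is any post-processing and $Z'$ is any ground truth. We set $F_L=0$ if $e_V=0$.

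### 2.1 The dichotomy

Write $r(\cdot)$ for the spectral radius, and let

$$k(U)=\mathbb E_w[w\Psi(w,U)],\qquad G=\mathbb E[w\sigma'(u)\bar\Psi],\qquad s^2=r(\mathcal T),\qquad \rho=r(G)/s .$$

For one stream, $\rho$ is the absolute correlation between the rule's edge factor and that of the chain rule.

**Theorem 1.** *For every balanced or normalized rule satisfying the conditions above,*

$$\limsup_{L\to\infty}F_L^{1/L}\le\rho\le1 .$$

*We have $\rho=1$ if and only if $R=1$ and $\bar\Psi$ is almost surely a constant multiple of $w\sigma'(u)$. If $R=1$, then either $F_L=0$ for all large $L$, or $F_L^{1/L}\to\rho$.*

The proof is in Appendix A. One expects the correlation with the *gradient* to lose a factor $\rho$ per layer. The work lies in showing that no other functional of $f$ does exponentially better, however many queries it combines. In deep layers, the pre-activations of all inputs share one dominant Gaussian component. Conditioned on it, the ReLU masks of all inputs have the same mean. Combining inputs can therefore only rescale the true mask. It cannot imitate a different one.

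For rules without references we can say more. Let $k_{\rm odd}(u)=(k(u)-k(-u))/2$.

**Theorem 2.** *Let $R=q=1$.*

*(a) At every depth, $F_L\le\bar\rho^{\,L-1}$, where $\bar\rho^2=\big((\mathbb Ek)^2+\mathbb Ek_{\rm odd}^2\big)/\mathbb E\Psi^2$.*

*(b) If $k$ is Lipschitz and $\rho>0$, then $F_L\le CL^{3/2}\rho^L$. If also $d\ge3$ and $F_L$ never vanishes, then $F_L\ge cL^{3/2}\rho^L$.*

*(c) For a normalized rule with $b\propto\sigma$ and $\rho>0$, the upper bound in (b) holds with $V$ replaced by $\mathbb R^d$.*

### 2.2 Modified BP algorithms

**LRP$_{\alpha\beta}$ and the $z^+$-rule.** The $\alpha\beta$-rule (Bach et al., 2015) is (2) with $b\propto\sigma$, $\varphi_1\propto w^+$, $\varphi_2\propto w^-$ and $\boldsymbol\alpha=(\alpha,-\beta)$, where $\alpha-\beta=1$ and $\beta\geq0$. The case $\beta=0$ is the $z^+$-rule of Deep Taylor Decomposition and Excitation BP (Montavon et al., 2017; Zhang et al., 2018).

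The variable $\alpha w^+-\beta w^-$ has covariance $(\alpha+\beta)/2$ with $w$ and variance $(\alpha^2+\beta^2)/2-1/(2\pi)$. Also, $\mathbb E[\sigma(u)\sigma'(u)]=\sqrt{2/\pi}$. Hence

$$\rho^2=\frac{(\alpha+\beta)^2}{\pi(\alpha^2+\beta^2)-1}<\frac2\pi,\qquad \bar\rho^2=\frac{\pi+2}{4}\,\rho^2. \tag{4}$$

If $\beta\to\infty$ with the width, then $\rho^2=2/\pi$.

**LRP$_\gamma$.** This rule (Montavon et al., 2019) has $\varphi_1\propto w+\gamma w^+$. For fixed $\gamma>0$, its $\Psi$ is proportional to that of the $\alpha\beta$-rule with $\beta=1/\gamma$.

**LRP$_\varepsilon$.** Written as a modified gradient (Ancona et al., 2018), this is the balanced rule $\Psi=w\sigma(u)/(|u|+\varepsilon)$. It is the chain rule at $\varepsilon=0$ and has $\rho<1$ for every $\varepsilon>0$.

**DeepLIFT.** The Rescale rule (Shrikumar et al., 2017) with reference $x^0=|x^0|\,x_2$ is balanced, with

$$\Psi(w,U)=w\int_0^1\sigma'\big((1-t)U_1+t|x^0|U_2\big)\,dt. \tag{5}$$

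When $U_1=U_2$ this is the chain rule, so $\rho=1$.

**Theorem 3.** *Let $d\ge3$ and $a_j^1=W_j^1$. The gradient has $F_L=1$. If $x^0$ is not a non-negative multiple of $x$, the rule (5) satisfies*

$$cL^{-3}\le F_L\le CL^{-c}.$$

### 2.3 Trained networks

**Bayesian training.** Let $\ell\ge0$ be a continuous function of the logits at finitely many unit inputs. Training at temperature $T$ reweights the Gaussian law of all weights by $\exp(-\ell/T)$. The result is the equilibrium of noisy gradient descent with weight decay. Let $\mu$ and $\nu$ be the infinite-width laws of $e_V$ before and after training.

**Theorem 4.** *For every rule as in Theorem 1:*

*(a) $\mathrm{KL}(\nu\|\mu)\le F_L^2\,\mathbb E\ell/T$, where $\mathbb E\ell$ is the expected loss of the untrained limit network.*

*(b) Let $\ell=\frac12\sum_y|f(y)-g(y)|^2$ for a polynomial target $g$. If $L\ge2$ and $F_L^2\le\frac12$, then*

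$$\mathrm{KL}(\nu\|\mu)\le C_g\,L^3F_L^2 .$$

*The constant does not depend on $T$, on the training inputs, or on their number.*

For cross-entropy summed over $N$ examples, $\mathbb E\ell\le N(\log J+\frac12)$. Suppose that $\rho<1$ and $N/T=e^{o(L)}$. By Pinsker's inequality, explanations trained on true labels and on shuffled labels are then exponentially close in total variation. The label randomization test of Adebayo et al. (2018) fails for every statistic of $e_V$.

In (b), we may let $T\to0$ and then let the inputs fill the sphere. The network converges to $g$, and its gradient at $x$ converges to that of $g$ in the directions tangent to the sphere. For $\rho<1$, the explanation stays exponentially close to a law that does not involve $g$.

**Gradient descent.** Now train $\theta=(W^2,\dots,W^{L+1})$ by steps

$$\theta\leftarrow\theta+\sum_{y,i}c_{y,i}\nabla_\theta f_i(y).$$

The finite set of unit inputs and the number of steps do not depend on $n$. The coefficients may be adaptive, and their absolute values sum to at most $B$ over the whole run. For stochastic gradient descent on averaged cross-entropy, $B$ can be taken as twice the sum of the learning rates.

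**Theorem 5.** *Let $R=q=1$ and $\rho>0$. Let the rule be normalized, or balanced with $\Psi=\varphi(w)b(u)$. Assume that $b$ and $\varphi$ (or each $\varphi_r$) are Lipschitz, with Lipschitz derivatives on both open half-lines. Then for every unit $\xi\in V$, as $n\to\infty$,*

$$s^{-L}\,\big|e_i^{\rm trained}\xi-e_i^{\rm initial}\xi\big|\le CBL^2\rho^L+o_P(1),$$

*where $C$ depends only on the rule and on $x$. The limiting variance of $s^{-L}e_i^{\rm initial}\xi$ does not depend on $L$.*

## 3 Results

The table evaluates (4) and Theorem 2(a). The last two columns are upper bounds on the infinite-width quantity $F_L$, for any first-layer rule.

| Rule | $\rho$ | $\bar\rho$ | $L=16$ | $L=50$ |
|---|---|---|---|---|
| $z^+$ | 0.683 | 0.775 | 0.022 | $4\cdot10^{-6}$ |
| $\alpha=2,\ \beta=1$ | 0.782 | 0.887 | 0.17 | 0.003 |
| $\alpha=5,\ \beta=4$, or $\gamma=1/4$ | 0.796 | 0.903 | 0.22 | 0.007 |
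| $\beta\to\infty$ | 0.798 | 0.905 | 0.23 | 0.008 |

Negative relevance raises $\rho$ from 0.683 to at most 0.798. It restores the factor $w$, but the rule still weights each neuron by its activation in place of its ReLU mask.

## 4 Discussion

**Class sensitivity is not enough.** Take the $\alpha\beta$-rule with $\beta/\sqrt n\to\infty$. Then $\tau\to\infty$, so by (3) the rescaled maps of different classes become independent. Class insensitivity has disappeared. By Theorem 2(c), these maps are still exponentially close to independent of $f$.

**Why DeepLIFT differs.** Sixt et al. (2020) attribute its behavior to the exchange between positive and negative relevance. By Theorem 1, such an exchange does not suffice: every rule with two or more mixing streams has $\rho<1$. What protects the Rescale rule is that its secant becomes a tangent as the two forward passes align with depth.

**Limitations.** Our results concern dense, bias-free networks, with the width sent to infinity before the depth. They do not cover convolutions, residual connections or feature learning. They also exclude rules that are nonlinear in the relevance, such as Guided BP, and rules outside (1) and (2), such as PatternAttribution.

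We measure what the map at one input says about the input–output function. A map may still describe the weights, or carry information in the discarded coordinates. Its model-independent part may also score well on image benchmarks. We report no experiments.

## 5 Related Work

**Limitations of attribution.** The closest work is Sixt et al. (2020), whose theorem needs non-negative matrices and concerns the leading direction of their product. Nie et al. (2018) and Zheng et al. (2025) show that certain rules recover the input in shallow random networks. These results describe the dominant part of a map and leave open what the remainder contains. Binder et al. (2025) bound singular values and value ranges of LRP. Sixt and Landgraf (2022) examine the foundations of Deep Taylor Decomposition.

Sundararajan et al. (2017) and Rao et al. (2023) construct equivalent networks with different explanations. Our results quantify this failure of implementation invariance for typical wide networks. Bilodeau et al. (2024) prove impossibility results for complete, linear attributions such as SHAP. Those attributions are themselves functions of $f$, so the obstruction there is a different one.

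**Evaluation metrics.** The randomization tests are due to Adebayo et al. (2018). Binder et al. (2023) showed that parameter randomization rewards noise, which scores zero under $F_L$. Zimmermann et al. (2026) compare distributions of backward paths, which can change even when the maps do not.

**Wide networks.** The Gaussian limit of $f$ is classical (Lee et al., 2018), as are its kernel (Cho and Saul, 2009) and its depth asymptotics (Hayou et al., 2019). Balduzzi et al. (2017) studied how gradients decorrelate with depth. Kernels that pair a true derivative with a surrogate appear in Eilers et al. (2024). The proof of Theorem 5 adapts the tangent kernel of Jacot et al. (2018) and the sign-change counting of Allen-Zhu et al. (2019). The equality case of Theorem 1 follows an argument familiar from matrix product states (Pérez-García et al., 2007).

## 6 Conclusion

In infinitely wide dense ReLU networks, a balanced or normalized rule must reduce to the chain rule, or else its class-dependent map loses the model exponentially fast, outside a few fixed directions. Negative relevance, contrasting classes and post-processing do not prevent this. A proposed rule can be checked in advance by computing $\rho$ from two-dimensional Gaussian integrals. Extending the classification to convolutional networks that learn features remains open.

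## A Proof of Theorem 1

**The ReLU kernel.** For standard normals $u,u'$ with correlation $\cos\vartheta$,

$$\mathbb E[\sigma(u)\sigma(u')]=\kappa(\cos\vartheta)=\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{\pi},\qquad \mathbb E[\sigma'(u)\sigma'(u')]=\kappa'(\cos\vartheta)=1-\frac\vartheta\pi .$$

The function $\kappa$ has non-negative Taylor coefficients and increases on $[-1,1]$ from 0 to 1. Let $\kappa_j$ be its $j$-fold iterate, and write $p_j=\kappa_j(0)=\cos\vartheta_j$. Then $\kappa_j\ge p_{j-1}$ on $[-1,1]$.

Since $\kappa(t)>t$ for $t<1$, we have $\vartheta_j\to0$. The expansion $\kappa(\cos\vartheta)=\cos\vartheta+\vartheta^3/(3\pi)+O(\vartheta^5)$ gives $1/\vartheta_{j+1}=1/\vartheta_j+1/(3\pi)+O(\vartheta_j)$. Hence

$$\vartheta_j=\frac{3\pi}j+O\Big(\frac{\log j}{j^2}\Big),\qquad 1-p_j\asymp j^{-2},\qquad p_{j+1}-p_j=O(j^{-3}). \tag{6}$$

For $0<\vartheta\le\pi$, some $i\le C/\vartheta$ has $\cos\vartheta\le p_i$. Then $p_{j-1}\le\kappa_j(\cos\vartheta)\le p_{j+i}$, so

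$$|\kappa_j(\cos\vartheta)-p_j|\le Cj^{-3}/\vartheta. \tag{7}$$

**Kernel norms.** For a positive semidefinite kernel $K$, let $\|g\|_K$ be the least number such that

$$\Big|\sum_ic_ig(y_i)\Big|^2\le\|g\|_K^2\sum_{i,j}c_ic_jK(y_i,y_j)$$

for all finite sums. For vectors and matrices we add the squared norms of the entries. We use two rules of Aronszajn (1950):

$$\|g_1+g_2\|^2_{K_1+K_2}\le\|g_1\|^2_{K_1}+\|g_2\|^2_{K_2},\qquad \|g_1g_2\|_{K_1K_2}\le\|g_1\|_{K_1}\|g_2\|_{K_2}. \tag{8}$$

Write $\|\cdot\|_l$ for the norm of $\kappa_{l-1}(y\cdot y')$, which is the covariance of $u^l$ on the sphere. If $h(y)=\mathbb E[Zu^l(y)]$, then $\|h\|_l$ is the $L^2$ norm of the projection of $Z$ onto the closed span of $u^l$.

**Proof sketch.**

1. We derive the Gaussian limit.
2. We express $F_L$ through the kernel norm of a product with one factor per layer.
3. We bound this norm factor by factor.
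4. We bound the variance of the explanation from below.
5. We treat the equality case and sharpness.

**Proof. (1) The limit (Lemma 1).** Say that an array $(Z_j)_{j\le n}$ tends to $Z$ if its empirical law converges weakly in probability to the law of $Z$ and its empirical moments are bounded in probability. Averages of polynomially bounded, almost surely continuous functions then converge.

Fix finitely many inputs, including $x_1,\dots,x_q$. Let $Z^l_j$ collect $a^l_j$ and the pre-activations of neuron $j$ at these inputs. The first array converges by the law of large numbers.

For a balanced rule, condition on the first $l$ layers. The $Z_i^{l+1}$ are then i.i.d., and each is $n^{-1/2}$ times a sum of independent centered vectors. Their conditional covariance converges by induction. Their conditional moments are bounded in probability by the Marcinkiewicz–Zygmund inequality. Lyapunov's theorem gives a Gaussian limit for one row, and Chebyshev's inequality gives it for the array. At the output we obtain $J$ independent copies.

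For a normalized rule, the maps of the neurons satisfy $M^1=a^1$ and $M^{l+1}_i=\sum_jP_{ij}M^l_j$. Let a bar denote the mean over a layer, weighted by $b_j=b(u_j^l(x))$. Define $a_i^{l+1}=\tau^{-l}(M_i^{l+1}-\bar M^l)$ and $e_i=a_i^{L+1}$. This gives (3). Since $\sum_jP_{ij}=1$ and $\sum_jb_j(a^l_j-\bar a^l)=0$,

$$a^{l+1}_i=\sum_r\frac{\alpha_r}{|\boldsymbol\alpha|S_{ir}}\cdot\frac1{\sqrt n}\sum_j\big(\varphi_r(W_{ij})-1\big)b_j(a_j^l-\bar a^l),\qquad S_{ir}=\frac1n\sum_j\varphi_r(W_{ij})b_j. \tag{9}$$

The conditional fourth moment of $S_{ir}-n^{-1}\sum_jb_j$ is $O_P(n^{-2})$. A union bound therefore gives $\max_{i,r}|S_{ir}-1|\to0$. By induction, $\bar a^l\to\mathbb E[b(u^l(x))a^l]$. The previous argument now applies to the centered sums in (9). This proves Lemma 1.

In both cases, $(a^{l+1},u^{l+1}(\cdot))$ is centered Gaussian with the covariances of

$$\big(\Psi(w,U^l)\,\tilde a^l,\ w\sigma(u^l(\cdot))\big). \tag{10}$$

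Here $\tilde a^l=a^l$ for balanced rules, and $\tilde a^l=a^l-\mathbb E[b(u^l(x))a^l]$ for normalized rules. Multiplying $\Psi$ in (10) by a constant only rescales $e$. From now on we assume $s=1$.

**(2) Reduction to a product.** Fix $\xi\in V$, and put

$$A^l=a^l\xi,\qquad X_l=\operatorname{Cov}(A^l),\qquad h_l(y)=\mathbb E[A^lu^l(y)],\qquad G_l(y)=\mathbb E[k(U^l)\sigma'(u^l(y))].$$

Suppose that $l\ge2$ and that $h_l$ vanishes at $x_1,\dots,x_q$. Then $A^l$ is independent of $U^l$, so $\tilde a^l\xi=A^l$. Apply Gaussian integration by parts to (10), conditionally on $U^l$. This gives

$$h_{l+1}=G_lh_l,\qquad X_{l+1}=\mathcal T_l(X_l):=\mathbb E[\Psi(w,U^l)X_l\Psi(w,U^l)^T]. \tag{11}$$

Thus $h_{l+1}$ also vanishes at $x_1,\dots,x_q$. By the definition of $V$, (11) holds for all $l\ge2$.

The maximal correlation of two jointly Gaussian families equals the supremum over linear functionals (Janson, 1997, Chapter 10). The classes are independent copies, so one class suffices:

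$$F_L=\sup_{\xi\in V}\frac{\|\lambda^Th_{L+1}\|_{L+1}}{(\lambda^TX_{L+1}\lambda)^{1/2}},\qquad 0/0:=0. \tag{12}$$

**(3) The norm of the product.** Fix a base layer $m$. For $j\ge0$, represent the law of $U^{m+j}$ as

$$U=\sqrt{p_j}\,u^*\mathbf 1+v,$$

where $u^*$ is a standard normal independent of the Gaussian vector $v$. This is possible because $\kappa_j-p_j$ has non-negative coefficients. With $\Phi$ the normal distribution function, set

$$\psi=\sqrt2\,\Phi\Big(u^*\sqrt{p_j/(1-p_j)}\Big),\qquad \eta_j^2=\frac{\|\mathbb E[k(U)\psi]\|_{\rm op}^2}{\mathbb E\psi^2}+\mathbb E\big\|k(U)-\mathbb E[k(U)\mid u^*]\big\|_F^2 .$$

**Lemma 2.** *For any polynomially bounded $k$ and any $\mathbb R^R$-valued $h$ that vanishes at $x_1,\dots,x_q$,*

$$\|G_{m+N-1}\cdots G_mh\|_{m+N}\le\eta_0\cdots\eta_{N-1}\|h\|_m .$$

*Proof.* Let $\mathcal E$ be the span of $u^m(x_1),\dots,u^m(x_q)$ in $L^2$, and let $z(y)$ be the projection of $u^m(y)$ onto $\mathcal E$. The covariance of $u^m$ splits into two positive semidefinite kernels: $Q(y,y')=\langle z(y),z(y')\rangle$ and a remainder $Q^\perp$. The variables representing $h$ are orthogonal to $\mathcal E$, so $\|h\|_{Q^\perp}\le\|h\|_m$.

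Put $D_j=\kappa'\circ\kappa_j$. The covariance of $u^{m+N}$ is $\kappa_N(Q+Q^\perp)$. Its binomial expansion is a sum of positive semidefinite kernels, and the terms linear in $Q^\perp$ add up to

$$Q^\perp\kappa_N'(Q)=Q^\perp\prod_{j<N}D_j(Q).$$

It therefore suffices to show, for every kernel $K$ and every $g$, that

$$\|G_{m+j}\,g\|_{D_j(Q)K}\le\eta_j\|g\|_K. \tag{13}$$

Embed $\mathcal E$ in an infinite-dimensional Hilbert space. On its unit sphere, take a Gaussian process $\tilde u(z)=\sqrt{p_j}\,u^*+v(z)$ with covariance $\kappa_j(\langle z,z'\rangle)$, where $v$ is independent of $u^*$. Let $U$ be its values at $z(x_1),\dots,z(x_q)$.

For every $z$ we have $\mathbb E[\sigma'(\tilde u(z))\mid u^*]=\psi$. Orthogonal points give conditionally independent values, so $\mathbb E\psi^2=D_j(0)$. Hence the variables $Y_z=\sigma'(\tilde u(z))-\psi$ have covariance $D_j(\langle z,z'\rangle)-D_j(0)$.

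Let $G^0=\mathbb E[k(U)\psi]$. For every unit vector $z$ whose projection onto $\mathcal E$ is $z(y)$, the pair $(U,\tilde u(z))$ has the law of $(U^{m+j},u^{m+j}(y))$. Thus

$$G_{m+j}(y)-G^0=\mathbb E\big[(k(U)-\mathbb E[k(U)\mid u^*])\,Y_z\big].$$

Given finitely many inputs $y$, choose $M$ such vectors $z$ for each of them, with all components outside $\mathcal E$ mutually orthogonal. Average $Y_z$ over the $M$ choices. As $M\to\infty$, the covariance of these averages tends to $D_j(Q)-D_j(0)$. By Cauchy–Schwarz,

$$\|G_{m+j}-G^0\|^2_{D_j(Q)-D_j(0)}\le\mathbb E\|k(U)-\mathbb E[k(U)\mid u^*]\|_F^2 .$$

Now split $G_{m+j}g=G^0g+(G_{m+j}-G^0)g$, and apply (8) to the kernels $D_j(0)K$ and $(D_j(Q)-D_j(0))K$. This gives (13). ∎

As $j\to\infty$, we have $k(U)\to k(u^*\mathbf 1)$ and $\psi\to\sigma'(u^*)$ in $L^2$. So $\eta_j\to\|G\|_{\rm op}$. Given $\epsilon\in(0,1)$, apply the lemma in a basis of $\mathbb R^R$ with $\|G\|_{\rm op}<\rho+\epsilon$. Since $\|h_m\|_m^2\le\operatorname{tr}X_m$, for each fixed $m\ge2$ we obtain

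$$\|h_{L+1}\|_{L+1}\le C(\rho+\epsilon)^L(\operatorname{tr}X_m)^{1/2}, \tag{14}$$

uniformly in $\xi\in V$. A change of basis affects only $C$.

**(4) The variance.** The adjoint $\mathcal T^*$ also mixes. Apply Brouwer's theorem to $Y\mapsto\mathcal T^*(Y)/\operatorname{tr}\mathcal T^*(Y)$ on the positive semidefinite matrices of trace one. It gives an eigenmatrix $Y$, which is positive definite by mixing. Change basis so that $Y=I$. Then $\mathcal T$ is a multiple of a positive trace-preserving map, and such a map has spectral radius one. Since $s=1$, we get $\mathbb E[\bar\Psi^T\bar\Psi]=I$.

We have $\mathcal T_l\to\mathcal T$. By mixing and compactness, there are $m$ and $N_0$ such that, for all $l\ge m$ and $X\succeq0$,

$$\operatorname{tr}\mathcal T_l(X)\ge(1-\epsilon)\operatorname{tr}X,\qquad \mathcal T_{l+N_0-1}\cdots\mathcal T_l(X)\succeq c\,(\operatorname{tr}X)I .$$

So $\lambda^TX_{L+1}\lambda\ge c(1-\epsilon)^L\operatorname{tr}X_m$ for large $L$. Combining this with (12) and (14), and letting $\epsilon\to0$, gives $\limsup F_L^{1/L}\le\rho$.

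**(5) Equality and sharpness.** Stay in the basis of step (4). Let $Gv=\zeta v$, where $v\in\mathbb C^R$ is a unit vector, $\operatorname{Re}v\ne0$ and $|\zeta|=\rho$. Since $\mathbb E[(w\sigma'(u))^2]=1$,

$$\mathbb E\,|\bar\Psi v-w\sigma'(u)\zeta v|^2=1-\rho^2 .$$

Hence $\rho\le1$. If $\rho=1$, a product of $N$ independent copies of $\bar\Psi$ maps $\operatorname{Re}v$ to a multiple of $\operatorname{Re}(\zeta^Nv)$. Then $\mathcal T^N(\operatorname{Re}v\operatorname{Re}v^T)$ has rank at most one for every $N$. Mixing forces $R=1$, and the display gives $\bar\Psi=\pm w\sigma'(u)$. The converse is immediate.

Finally, let $R=1$. If $\rho=0$ there is nothing left to prove. Otherwise, $G_l(y)\to G\neq0$ uniformly in $y$, because all correlations tend to one uniformly. Choose $m\ge2$ so that $G_l$ has no zero for $l\ge m$.

If $h_m\equiv0$ for every $\xi\in V$, then $F_L=0$ for large $L$. If $h_m(y)\ne0$ for some $\xi$ and $y$, then (11) gives $|\operatorname{corr}(e_1\xi,f_1(y))|^{1/L}\to\rho$. ∎

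## B Convergence Speed

We prove Theorem 2. For one stream, the constants of Lemma 2 can be written as

$$\eta_j^2=\mathbb Ek(U)^2-\operatorname{dist}^2_{L^2}\big(\mathbb E[k(U)\mid u^*],\ \mathbb R\psi\big). \tag{15}$$

With $q=1$ and $s=1$, we have $X_l=X_2$ for all $l\ge2$ and $\xi\in V$.

**(a)** The function $\sigma'$ is a constant plus an odd function, almost everywhere. A centered even function of $u$ is therefore uncorrelated with $\sigma'(u')$, for any centered Gaussian pair $(u,u')$. So $G_l$ does not change when $k$ is replaced by $\mathbb Ek+k_{\rm odd}$. For this function, (15) gives $\eta_j\le\bar\rho$. Apply Lemma 2 with $m=2$ and $N=L-1$.

**(b)** If $u,u'$ are standard normals with correlation $p$, then $\mathbb E[|u|;\,uu'<0]=(1-p)/\sqrt{2\pi}$. Since $k$ is Lipschitz,

$$\big|\mathbb E[k(u)\sigma'(u')]-G\big|=\big|\mathbb E[(k(u)-k(0))(\sigma'(u')-\sigma'(u))]\big|\le C(1-p). \tag{16}$$

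Taking $u'$ conditionally independent of $U$ given $u^*$ shows that $\mathbb E[k(U)\psi]=G+O(j^{-2})$. The second term of $\eta_j^2$ is $O(1-p_j)$, and $\mathbb E\psi^2=1-\vartheta_j/\pi$. By (6), $\eta_j^2=\rho^2(1+3/j+O(j^{-2}\log j))$. Hence, uniformly in the base layer,

$$\eta_0\cdots\eta_{N-1}\le C(N+1)^{3/2}\rho^N. \tag{17}$$

This proves the upper bound.

By (16), $G_l(y)=G+O(l^{-2})$ uniformly in $y$. So $h_{L+1}/G^L$ converges uniformly to a continuous function $h_\infty$. If $F_L$ never vanishes, step (5) provides a $\xi$ with $h_\infty\not\equiv0$. Since $h_\infty(x)=0$, this function is not constant.

Let $\chi$ be $h_\infty$ minus its mean on the sphere, and take the ground truth $Z'=\int\chi f_1$. Then $\operatorname{Cov}(e_1\xi,Z')\sim G^L\int\chi^2$. By (7),

$$\operatorname{Var}Z'=\iint\chi(y)\chi(y')\big(\kappa_L(y\cdot y')-p_L\big)\le CL^{-3},$$

because $1/\vartheta$ is integrable on the sphere when $d\ge3$. This proves the lower bound.

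**(c)** Let $\xi\in\mathbb R^d$ be arbitrary. For $l\ge2$, write $A^l=\zeta_lu^l(x)+A^l_\perp$, with $A_\perp^l$ independent of $u^l(x)$. Let $h^\perp_l(y)=\mathbb E[A^l_\perp u^l(y)]$. Since $\mathbb E[b(u)u]=\sqrt{\pi/2}$,

$$\tilde a^l\xi=A^l_\perp+\zeta_l\big(u^l(x)-\sqrt{\pi/2}\big).$$

With $u=u^l(x)$, decompose

$$\Psi(w,u)\big(u-\sqrt{\pi/2}\big)=\omega\,w\sigma(u)+Z,\qquad Z\perp w\sigma(u).$$

The left side is not a multiple of $w\sigma(u)$, so $c_0=\mathbb EZ^2>0$. We have $k\propto u^+$, and the first three moments of $u^+$ are $(2\pi)^{-1/2}$, $1/2$ and $2(2\pi)^{-1/2}$. These give $\omega=(2-\pi/2)G$, so $|\omega|<\rho$. By (10),

$$\zeta_{l+1}=\omega\zeta_l,\qquad \operatorname{Var}A_\perp^{l+1}=\operatorname{Var}A_\perp^l+c_0\zeta_l^2,\qquad h^\perp_{l+1}=G_lh^\perp_l+\zeta_lg_l .$$

Here $g_l(y)=\mathbb E[Zw\sigma(u^l(y))]$ vanishes at $x$ and satisfies $\|g_l\|_{l+1}\le\sqrt{c_0}$. Unroll the last recursion, and apply Lemma 2 and (17) to each term:

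$$\|h_{L+1}\|_{L+1}\le|\zeta_{L+1}|+CL^{3/2}\Big(\rho^{L}\|h_2^\perp\|_2+\sum_{l=2}^L|\zeta_l|\rho^{L-l}\Big)\le CL^{3/2}\rho^LX_2^{1/2}.$$

For $L\ge2$ we also have $X_{L+1}\ge\min(1,c_0)X_2$. Formula (12), with $\mathbb R^d$ in place of $V$, completes the proof. ∎

**Example.** The non-vanishing hypothesis in (b) holds for the $z^+$-rule in all layers, at $x=d^{-1/2}\mathbf 1$. Here $a^1=w^+/\sum_iw_i^+$ for a Gaussian row $w$, and symmetry gives $V=\mathbb R^d$. Let $\xi$ and $y$ both be the first basis vector. Then $h_2(y)$ is a positive multiple of

$$\mathbb E\Big[b(w\cdot x)\Big(\frac{\sum_i(w_i^+)^2}{\sum_iw_i^+}-\frac1d\sum_iw_i^+\Big)\Big],$$

which is positive by Cauchy–Schwarz. All later factors $G_l(y)$ are positive as well.

## C DeepLIFT

We prove Theorem 3.

**Lower bound.** Take a unit vector $\xi$ orthogonal to $x$ and $x^0$. Then $A^1=u^1(\xi)$ is Gaussian and independent of $U^1$. So (11) holds from $l=1$ on, with $h_1(y)=\xi\cdot y$, and $\xi\in V$.

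Consider the ground truth $(f_1(x\cos t+\xi\sin t)-f_1(x))/t$. As $t\to0$, its variance tends to $\kappa_L'(1)=1$, and its covariance with $e_1\xi$ tends to $\prod_{l\le L}G_l(x)$. Since $\Psi=wk(U)$,

$$F_L\ge\prod_{l=1}^L\frac{\mathbb E[k(U^l)\sigma'(U_1^l)]}{(\mathbb Ek(U^l)^2)^{1/2}} .$$

For the gradient, every factor is one.

For (5), every factor is a positive cosine, whose square is at least $1-\mathbb E(k(U^l)-\sigma'(U_1^l))^2$. The two functions take values in $[0,\sqrt2]$ and agree unless $U_1^lU_2^l<0$. For $l\ge2$, this event has probability at most $\vartheta_{l-2}/\pi$. By (6), the squared factor is at least $1-6/l-O(l^{-2}\log l)$. Hence $F_L\ge cL^{-3}$.

**Upper bound.** Use Lemma 2 with $m=2$, and write $U=\sqrt{p_j}\,u^*\mathbf 1+\sqrt{1-p_j}\,(v_1,v_2)$. The standard normals $v_1,v_2$ have correlation

$$\frac{\kappa_j(\kappa(x\cdot x_2))-p_j}{1-p_j},$$

which tends to zero by (6) and (7), since $x_2\ne x$. Put $\delta=\sqrt{(1-p_j)/p_j}\asymp1/j$ and $S=u^*/\delta$. Then

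$$\Delta:=\mathbb E[k(U)\mid u^*]-\psi=\sqrt2\int_0^1\big(\Phi(S/\varsigma_t)-\Phi(S)\big)\,dt .$$

Here $\varsigma_t\le1$ is the standard deviation of the convex combination of $v_1,v_2$ with weights proportional to $1-t$ and $t|x^0|$. For large $j$ and $t\in[\frac13,\frac23]$, we have $\varsigma_t\le1-c$.

Thus $\Delta\ge c$ when $1\le S\le2$, and $|\Delta|\le\sqrt2\,\Phi(-|S|)$ always. It follows that $\mathbb E\Delta^2\ge c\delta$ and $|\mathbb E[\Delta\psi]|\le C\delta$. The squared distance in (15) is therefore

$$\mathbb E\Delta^2-\frac{(\mathbb E[\Delta\psi])^2}{\mathbb E\psi^2}\ge\frac cj$$

for large $j$. At the same layer, the variance $X_l$ is multiplied by $\mathbb Ek(U)^2\le2$. So the layer multiplies the bound on $F_L^2$ by at most $1-c/j$ for large $j$, and by at most one for every $j$. The product is at most $CL^{-c}$. ∎

## D Trained Networks

### Proof of Theorem 4

The weight $\exp(-\ell/T)$ is bounded and continuous. By Lemma 1, the trained limit is the Gaussian limit reweighted by it. In particular, the conditional law of $e_V$ given $f$ does not change.

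**(a)** The normalized weight is at most $1/\mathbb E\exp(-\ell/T)$. By Jensen's inequality, the trained law of $f$ has relative entropy at most $\mathbb E\ell/T$.

In whitened canonical coordinates, the entries of $e_V$ are $r_iz_i+\sqrt{1-r_i^2}\,z_i'$, with $0\le r_i\le F_L$. Here $z$ is a standard Gaussian vector determined by $f$, and $z'$ is a standard Gaussian vector independent of $f$. We may assume $F_L>0$.

The channel from $z$ to $e_V$ is the composition of the channel with coefficients $r_i/F_L$ and the Ornstein–Uhlenbeck channel with coefficient $F_L$. Both preserve the standard Gaussian. The first does not increase relative entropy with respect to it. The second multiplies relative entropy by at most $F_L^2$, which is the entropy-decay form of the inequality of Gross (1975).

**(b)** The trained law is a Gaussian regression posterior. Take a linear functional of $e_V$ with prior variance one, and let $h$ be its covariance function with $f$. Then $\|h\|_{L+1}\le F_L$. Let $\mathbf h,\mathbf g$ be the values of $h,g$ on the training set, and let $K$ be the Gram matrix. The posterior mean and variance of the functional are

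$$\mathbf h^T(K+TI)^{-1}\mathbf g\qquad\text{and}\qquad1-\mathbf h^T(K+TI)^{-1}\mathbf h .$$

The definition of the norm gives $\mathbf h^T(K+TI)^{-1}\mathbf h\le\|h\|_{L+1}^2$, and likewise for $g$. So the whitened mean has length at most $F_L\|g\|_{L+1}$, and the whitened covariance has its spectrum in $[1-F_L^2,1]$. Since $-t-\log(1-t)\le t^2$ on $[0,\frac12]$,

$$\mathrm{KL}(\nu\|\mu)\le\tfrac12F_L^2\|g\|_{L+1}^2+\tfrac12JdF_L^4 .$$

It remains to bound $\|g\|_{L+1}$. The function $\kappa'$ has positive coefficients in degree zero and in all odd degrees, and $\kappa'\circ\kappa$ has them in degrees zero and one. So all coefficients of $\kappa_2'$ are positive. Those of $\kappa_L'$ are at least as large, up to the factor $\prod_{j=2}^{L-1}(1-\vartheta_j/\pi)\ge cL^{-3}$. Also, $\kappa_L(0)\ge1/\pi$. A homogeneous polynomial of degree $i$ has finite norm for the kernel $(y\cdot y')^i$, so (8) gives $\|g\|^2_{L+1}\le C_gL^3$. ∎

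The same formulas justify the remark after Theorem 4. Let $T\to0$ and then let the inputs become dense. Every variable in the closed span of $f$ then has posterior variance tending to zero, and its posterior mean tends to its value on $g$. This includes the tangential derivatives of Appendix C.

### Proof of Theorem 5

Write $Y\prec n^a$ if $Y=O_P(n^{a+\epsilon})$ for every $\epsilon>0$. Gradients are taken in $\theta$, and $\theta_0$ is the initialization. We linearize the explanation in steps (1) and (2), compute the linear term in step (3), and bound it in step (4).

**(1) Bounds on a ball.** By (1) and (9), all vectors in the computation of $f$ and $e\xi$ arise from the frozen first layer by finitely many operations of three kinds:

- multiplication by $n^{-1/2}\phi(W^l)$, where $\phi$ is a centered Lipschitz function applied entrywise;
- coordinatewise maps, namely $\sigma$ or $b$ of a pre-activation, sums, products, and division by $S_{ir}$ or by the mean of the $b_j$;
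- averaging over a layer.

At $\theta_0$, the matrices have i.i.d. centered sub-Gaussian entries, so their operator norms are bounded with probability tending to one. All vectors have sup norm $\prec1$, because their empirical moments are bounded in probability.

On a ball of fixed radius around $\theta_0$, each matrix changes by $O(n^{-1/2})$ in Frobenius norm. By induction over the operations, each vector changes by $\prec1$ in Euclidean norm, and each average and each $S_{ir}$ changes by $\prec n^{-1/2}$. So the denominators stay near one, and all Jacobians have operator norm $\prec1$. Averages and the $S_{ir}$ have gradients of norm $\prec n^{-1/2}$.

For the logits, the matrix bounds give $|\nabla f_i(y)|\le C_L$ with probability tending to one, where $C_L$ does not depend on the radius. Training therefore stays in the ball of radius $BC_L$. On this ball, the output denominators can be frozen at a cost of $o_P(1)$. What remains of $e_i\xi$ is a combination of readouts

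$$E=n^{-1/2}\sum_j\phi(W^{L+1}_{ij})z_j,$$

where $z$ is a vector computed from the lower layers. Each $f_i(y)$ is also such a readout.

**(2) Gradients of readouts are stable.** At $\theta_0$, the derivative of $E$ with respect to a coordinate of a hidden vector is $n^{-1/2}\sum_j\phi(W^{L+1}_{ij})v_j$. Here $v$ is a Jacobian column of norm $\prec1$ that is independent of $W^{L+1}$. Sub-Gaussian tails and a union bound show that all these derivatives are $\prec n^{-1/2}$, uniformly.

Consider $M$ pre-activations or weights. At $\theta_0$ they are conditionally Gaussian with variance tending to one, so $O_P(M^{2/3})$ of them lie within $M^{-1/3}$ of zero. A perturbation of Euclidean norm $\prec1$ thus changes $\prec M^{2/3}$ signs. It changes the array of values of $\sigma'$, $b'$ or $\phi'$ by $\prec M^{1/3}$ in Euclidean norm.

Telescope $\nabla E(\theta)-\nabla E(\theta_0)$ over the operations. Each term is a product of three factors: the derivative of $E$ at $\theta_0$ with respect to the operation's output, the change in its local Jacobian, and a Jacobian of norm $\prec1$. The terms are bounded as follows.

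- An average contributes nothing.
- A coordinatewise map contributes $\prec n^{-1/2}n^{1/3}$.
- A matrix multiplication, differentiated in its input, contributes $\prec n^{-1/2}$.
- A hidden matrix, differentiated in its weights, contributes $\prec n^{-1/2}+n^{-1}(n^2)^{1/3}$. The two summands come from the changes in its input and in $\phi'(W)$.
- The output row, differentiated in its weights, contributes $\prec n^{-1/2}n^{1/3}$.

So the gradients of readouts vary by $\prec n^{-1/6}$ on the ball. Integrating along the segment from $\theta_0$ to the trained weights gives

$$e_i^{\rm trained}\xi-e_i^{\rm initial}\xi=\sum c_{y,i'}\big\langle\nabla(e_i\xi),\nabla f_{i'}(y)\big\rangle_{\theta_0}+o_P(1), \tag{18}$$

where the sum runs over the whole training run.

**(3) The inner products converge.** Fix $y$. We claim that $\langle\nabla A_i^l,\nabla u_i^l(y)\rangle$ and $\langle\nabla u_i^l(x),\nabla u_i^l(y)\rangle$ converge to constants $\Theta_l$ and $\Lambda_l$, in the sense that their mean squared deviations over $i$ tend to zero in probability. Both vanish for $l=1$.

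By step (1), the gradients of the denominators and of $\bar a^l$ are negligible. Let $z_j=b_jA^l_j$ for a balanced rule, and $z_j=b_j(A_j^l-\bar a^l\xi)$ for a normalized rule. Put $\Gamma_{jj'}=\langle\nabla z_j,\nabla\sigma(u_{j'}^l(y))\rangle$. A numerator with weight function $\phi$ contributes

$$\frac1n\sum_j\phi'(W_{ij})z_j\sigma(u_j^l(y))+\frac1n\sum_{j,j'}\phi(W_{ij})\Gamma_{jj'}W_{ij'}$$

to the first inner product at layer $l+1$. Given the lower layers, both sums have variance $\prec n^{-1}$, because $\|\Gamma\|_{\rm op}\prec1$. The second sum has mean $\mathbb E[w\phi(w)]\operatorname{tr}\Gamma/n$.

Expand $\Gamma_{jj}$ by the product rule, and use the induction hypothesis and $\mathbb E\phi'(w)=\mathbb E[w\phi(w)]$. This proves the claim for $\Theta$, with $\Theta_2=h_2(y)$ and, for $l\ge2$,

$$\Theta_{l+1}=h_{l+1}(y)+G_l(y)\Theta_l+\Lambda_l\,\mathbb E\big[k'(u^l(x))A^l\sigma'(u^l(y))\big]. \tag{19}$$

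The same calculation gives $\Lambda_{l+1}=\kappa_l(x\cdot y)+\kappa'(\kappa_{l-1}(x\cdot y))\Lambda_l$, so $0\le\Lambda_l\le l$. For two different output rows, the first sum is absent and the second has mean zero. Hence the inner product in (18) tends to $\Theta_{L+1}$ if $i=i'$, and to zero otherwise.

**(4) The limit is small.** By (16), $|G_l(y)|\le\rho(1+Cl^{-2})$. So $|h_l(y)|\le C\rho^l$, uniformly in $y$.

Write $u^l(y)=t\,u^l(x)+\sqrt{1-t^2}\,v$, with $v$ a standard normal independent of $u^l(x)$. If $t=1$, the expectation in (19) vanishes. Otherwise $\mathbb E[A^l\mid u^l(x),v]=h_l(y)v/\sqrt{1-t^2}$. Integrating over $v$ bounds the absolute value of that expectation by

$$\|k'\|_\infty\frac{|h_l(y)|}{\sqrt{1-t^2}}\ \sqrt2\ \mathbb E\,\Phi'\Big(\frac{tu}{\sqrt{1-t^2}}\Big)=\frac{\|k'\|_\infty|h_l(y)|}{\sqrt\pi}.$$

Thus $|\Theta_{l+1}|\le\rho(1+Cl^{-2})|\Theta_l|+Cl\rho^l$, which gives $|\Theta_{L+1}|\le CL^2\rho^L$. Inserting this into (18) proves the bound. The statement about the variance is $X_{L+1}=X_2$. ∎
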